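# A Maximum-Principle Proof for Average-Reward Reinforcement Learning with Absolute Liveness Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi, Perez, Somenzi, Soudjani, Trivedi, and Velasquez showed that Differential Q-learning can maximize the probability of an absolute liveness specification in an unknown communicating Markov decision process (MDP). Their reward machine pays for accepting transitions and charges for resetting the automaton. We give a simpler proof, for the same machine, that works directly with the Bellman equation. A minimum of the value function shows that the optimal gain is positive whenever the specification can be met. A maximum then shows that greedy strategies accept infinitely often and reset finitely often. The argument also gives an explicit reset penalty and an accuracy at which the learned strategy is already correct. The same maximum principle, combined with a single benchmark strategy, proves their lexicographic $\varepsilon$-optimality theorem.

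## 1 Introduction

An agent in a continuing task learns from one unending interaction and cannot restart its environment. Average reward suits such tasks, but requirements on infinite behavior are often easier to state as $\omega$-regular languages. Kazemi et al. (2022, 2026) connect the two for *absolute liveness* languages, which are closed under adding finite prefixes. Their agent may restart the specification automaton, at a price, while the environment keeps running. Their main theorem says that, for a suitable price, Differential Q-learning finds a strategy of maximal satisfaction probability (Kazemi et al. 2026, Theorem 4.5).

### 1.1 Why the Bellman Equation?

The published proof classifies the average-optimal strategies. It shows that their gain is nonnegative, divides all positional strategies according to whether resets recur, and bounds long-run reset frequencies over one of the two classes. It then separates zero gain from positive gain and uses an exchange argument to equalize the gains of the recurrent classes. The learning algorithm enters last, as a source of average-optimal strategies.

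This classification can be skipped. The algorithm approaches a solution of the Bellman equation, and correctness can be read from that equation at a minimum and at a maximum of the value function. The resulting proof uses no long-run frequencies and makes no comparison between strategies.

### 1.2 Contributions

1. We prove the main theorem from two short extremum arguments (Section 3). The proof covers every good-for-MDP automaton for an absolute liveness language, with or without hard resets.
2. We prove the lexicographic $\varepsilon$-optimality theorem (Kazemi et al. 2026, Theorem 5.3) without identifying an optimal strategy of the product (Section 4).
3. We show that their exact-optimality result (Theorem 5.4) needs a restriction on its schedule, and prove it for slowly decreasing schedules.

Both reward machines are due to Kazemi et al. Like them, we take the convergence of Differential Q-learning on general communicating MDPs from the literature. We assume none of their results. Their separate lemmas on weakly communicating MDPs are outside our scope.

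### 1.3 Organization

Section 2 fixes notation and states the background results. Section 3 proves the main theorem, and Section 4 treats lexicographic objectives. Section 5 reviews related work, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

### 2.1 The Environment: Finite MDPs

An MDP $\mathcal M=(S,s_0,A,T,AP,L)$ has finite sets of states and actions, transition probabilities $T(s,a)(s')$, and labels $L(s)\in\Sigma=2^{AP}$. It is *communicating* if there is a path from every state to every other. A strategy is *positional* if it picks one action per state. Under such a strategy, a run almost surely enters a bottom strongly connected component (BSCC) of the induced chain and visits all its states infinitely often.

An *end component* is a nonempty set of state–action pairs whose successors stay among its states and whose graph is strongly connected. Under any strategy, the pairs used infinitely often almost surely form an end component (de Alfaro 1997).

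### 2.2 Qualitative Objectives: Absolute Liveness

Let $\mathcal A=(\Sigma,Q,q_0,\delta,F)$ be a nondeterministic Büchi automaton with accepting transitions $F$ and language $\mathcal L$. The language is an *absolute liveness* specification if $\mathcal L\ne\emptyset$ and $\Sigma^*\mathcal L\subseteq\mathcal L$. We call $\mathcal L$ *feasible* in an MDP if some strategy produces a word of $\mathcal L$ with positive probability.

The product $\mathcal M\times\mathcal A$ starts at $(s_0,q_0)$. A *move* at $(s,q)$ is a pair $(a,q')$, where $a$ is available at $s$ and $q'\in\delta(q,L(s))$. It leads to $(s',q')$ with probability $T(s,a)(s')$, and it is *accepting* if $(q,L(s),q')\in F$. A run is accepting if it has infinitely many accepting moves. A run that reaches a state with no move *blocks* and is rejected. All products are restricted to their reachable states.

The automaton is *good for MDPs* (GFM) if, for every finite MDP, the maximal probability of an accepting run in the product equals the maximal probability of $\mathcal L$ (Hahn et al. 2020). Both maxima are attained (Baier and Katoen 2008). Applying de Alfaro's theorem to the accepting runs of the product gives:

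> **(EC)** If $\mathcal A$ is GFM and $\mathcal L$ is feasible in a finite MDP $\mathcal N$, then $\mathcal N\times\mathcal A$ has an end component with an accepting move.

### 2.3 Average-Reward Reinforcement Learning

Consider a finite MDP with transition probabilities $P$ and expected rewards $r(x,u)$. The *average reward* of a strategy is $\liminf_N\frac1N\mathbb E\sum_{i<N}r(x_i,u_i)$. A strategy is *optimal* if it maximizes this quantity from every state.

Write $Ph(x,u)=\sum_yP(y\mid x,u)h(y)$. When a positional strategy is fixed, we omit $u$ and write $r(x)$ and $Ph(x)$. The Bellman equation for a gain $g$ and a table $W$ is

$$W(x,u)=r(x,u)-g+Ph(x,u),\qquad h(x)=\max_uW(x,u).\tag{2.1}$$

**Fact 2.1** (Puterman 1994, Chapters 8–9). *In a communicating MDP, (2.1) has a solution, and in every solution $g$ is the optimal average reward from each state. Optimal positional strategies exist. For each of them, some function $h$ satisfies $h(x)+g=r(x)+Ph(x)$ for all $x$.*

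Differential Q-learning (Wan, Naik, and Sutton 2021) maintains a table $W_t$ and a scalar $g_t$. On a transition from $(x,u)$ to $y$ with reward $r$, it computes $\Delta=r-g_t+\max_{u'}W_t(y,u')-W_t(x,u)$. It then adds $\alpha_k\Delta$ to $W_t(x,u)$ and $\eta\alpha_k\Delta$ to $g_t$. Here $\eta>0$, and $k=\nu_t(x,u)$ counts the earlier updates of the pair. We assume the standard conditions on this algorithm:

- The step sizes are positive and eventually nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. For each $z\in(0,1)$, $\sup_k\alpha_{\lfloor zk\rfloor}/\alpha_k<\infty$, and $\sum_{j\le z'k}\alpha_j/\sum_{j\le k}\alpha_j\to1$ uniformly in $z'\in[z,1]$.
- Almost surely, $\liminf_t\nu_t(i)/t$ is at least a fixed positive constant for every pair $i$. For each $z>0$, the ratio of the sums $\sum_{k=\nu_t(i)}^{\nu_N(i)}\alpha_k$ for any two pairs converges almost surely, where $N=\min\{m>t:\sum_{k=t}^m\alpha_k\ge z\}$.

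Harmonic step sizes with uniformly random exploration are an example. We use these conditions only through the following result.

**Fact 2.2** (Wan, Yu, and Sutton 2024, Section 3). *In a communicating MDP, the distance from $W_t$ to the set of tables solving (2.1) tends to zero almost surely.*

### 2.4 Problem Statement

**Assumption 1.** The MDP $\mathcal M$ is communicating, and $\mathcal A$ is a GFM automaton for an absolute liveness specification.

The first problem is to learn, without knowing $T$, a strategy that maximizes the probability of $\mathcal L$. The second is to maximize an external average reward among such strategies.

## 3 Average-Reward RL for Qualitative Objectives

The product $\mathcal M\times\mathcal A$ need not be communicating, because the automaton may be unable to return to $q_0$. Resets repair this.

**Reward Machine Construction.** The product $\mathcal M\times\mathcal R_{\mathcal A}$ of Kazemi et al. adds to each state $(s,q)$ of $\mathcal M\times\mathcal A$ a *reset*, which leads to $(s,q_0)$. Accepting moves pay $1$, other moves pay $0$, and resets pay $c<0$.

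A positional strategy of this product induces a finite-memory strategy of $\mathcal M$, which stores $q$ and performs resets silently. (If it resets forever without moving, the induced strategy continues arbitrarily.) As Kazemi et al. observe:

> **(AL)** A run with finitely many resets and infinitely many accepting moves produces a word of $\mathcal L$.

Indeed, $\mathcal A$ accepts the suffix read after the last reset, and absolute liveness allows the prefix to be restored. The first lemma also follows their argument.

**Lemma 3.1 (Communication).** *The product $\mathcal M\times\mathcal R_{\mathcal A}$ is communicating.*

*Proof.* Every letter begins some word of $\mathcal L$, so $q_0$ has a transition on every letter. By resetting before each move, the agent can therefore follow any path of $\mathcal M$. From any state it can thus reach $(s_0,q_0)$, from which every state is reachable. ∎

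**Lemma 3.2 (Minimum Principle).** *If $\mathcal L$ is feasible in $\mathcal M$, then every solution of (2.1) on $\mathcal M\times\mathcal R_{\mathcal A}$ has $g>0$.*

*Proof.* Let $E$ be the end component given by (EC), and let $x$ minimize $h$ over its states. If $g\le0$, then every $(x,u)\in E$ satisfies

$$h(x)\ \ge\ r(x,u)+Ph(x,u)\ \ge\ Ph(x,u)\ \ge\ h(x).$$

So $r(x,u)=0$, and all successors of $(x,u)$ are also minimizers. By strong connectivity, every move of $E$ pays $0$. This is impossible, because one of them is accepting. ∎

The next lemma applies to any MDP with at most $n$ states and all positive transition probabilities at least $p$.

**Lemma 3.3 (Maximum Principle).** *Let $C$ be a BSCC of a positional strategy, with rewards at most $R$. Suppose that some function $h$ satisfies*

$$h(x)<r(x)+Ph(x)\qquad\text{for all }x\in C.\tag{3.1}$$

*Then some reward on $C$ is positive, and every reward on $C$ exceeds $-Rnp^{-n}$.*

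*Proof.* Subtract a constant so that $\max_Ch=0$. For every edge $x\to y$ of $C$, we then have

$$h(x)<r(x)+p\,h(y)\le r(x).$$

At a maximizer, this gives $r(x)>0$. It also gives $h(y)>(h(x)-R)/p$, so by induction $h\ge-Rkp^{-k}$ at distance $k$ from the maximizer. Every $x\in C$ is at distance less than $n$, and hence $r(x)>h(x)\ge-Rnp^{-n}$. ∎

**Theorem 3.4 (Convergence of Model-Free RL).** *Let $n=|S||Q|$, let $p$ be the least positive transition probability of $\mathcal M$, and let $c\le-np^{-n}$.*

1. *Run Differential Q-learning on $\mathcal M\times\mathcal R_{\mathcal A}$. Almost surely, for all large $t$, every positional strategy greedy for $W_t$ maximizes the probability of $\mathcal L$ in $\mathcal M$.*
2. *Every optimal positional strategy of the product also maximizes this probability.*
3. *The product can be run on the fly, without a model of $\mathcal M$.*

*If $\mathcal L$ is feasible, the maximal probability is $1$.*

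*Proof.* Part 3 holds because moves and rewards are determined by $q$, the observed label, and the available actions. If $\mathcal L$ is infeasible, every strategy maximizes its probability. So assume it is feasible. Then $g>0$ by Lemma 3.2.

By Lemma 3.1 and Fact 2.2, almost surely, for all large $t$, some solution $W$ of (2.1) has $\|W_t-W\|_\infty<g/2$. An action $u$ that is greedy for $W_t$ at $x$ then satisfies

$$h(x)<W(x,u)+g=r(x,u)+Ph(x,u).$$

Thus greedy strategies satisfy (3.1). Optimal positional strategies satisfy it too, by Fact 2.1 and $g>0$. For either kind, Lemma 3.3 with $R=1$ shows that every BSCC has an accepting move and no reset. By (AL), the strategy satisfies $\mathcal L$ with probability $1$. ∎

**Hard Resets.** Kazemi et al. also consider automaton states from which no accepting transition is reachable, and redirect the transitions into or out of them to $q_0$, with reward $c$. Count these transitions as resets. The end component of Lemma 3.2, and any path to it in $\mathcal M\times\mathcal A$, avoid such states. The proofs above therefore apply unchanged.

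## 4 Average-Reward RL for Lexicographic Objectives

Let $\rho$ be an external reward on the transitions of $\mathcal M$, with extreme values $\rho_{\min}$ and $\rho_{\max}$. Replacing it by its expectation $\rho(s,a)$ preserves average rewards. Let $v^*$ be the supremum of the external average reward over the strategies that maximize the probability of $\mathcal L$.

**Reward Machine Construction.** The product $\mathcal M\times\mathcal R_{\mathcal A\cdot\rho}$ of Kazemi et al. has states $(s,q,b)$, where the bit $b$ starts at $0$.

- During a move, a bit $0$ flips to $1$ independently with probability $\beta\in(0,1)$. A bit $1$ returns to $0$ exactly when the move is accepting.
- A move from a state with bit $b$ pays $\rho+c_1b$, for a fixed $c_1<\rho_{\min}-\rho_{\max}$.
- One reset replaces $q\ne q_0$ by $q_0$, and another replaces $b=1$ by $0$. Both pay $c$.

This product is communicating by the proof of Lemma 3.1, with both components reset. We bound its optimal gain using a strategy that ignores the bit. Finding this strategy takes an argument, because $v^*$ is defined on $\mathcal M$ and the GFM property does not mention rewards.

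**Lemma 4.1 (Benchmark Strategy).** *For every $\varepsilon>0$, some strategy $\tau$ of $\mathcal M\times\mathcal A$, started at a suitable state, never blocks and has external average reward at least $v^*-\varepsilon$. If $\mathcal L$ is feasible, one can also ensure that the expected number of steps to complete the next accepting move is at most a constant $H$, after any history.*

*Proof.* *Feasible case.* By Theorem 3.4, the maximal probability is $1$. So some strategy satisfies $\mathcal L$ almost surely and has average reward above $v^*-\varepsilon$. Run it on $\mathcal M\times\mathcal D$, where $\mathcal D$ is a deterministic Muller automaton for $\mathcal L$ (McNaughton 1966). Acceptance by $\mathcal D$ depends only on the set of states visited infinitely often.

By Fatou's lemma, the upper limit of the running average exceeds $v^*-\varepsilon$ with positive probability. Fix such a run that also has three almost-sure properties: it is accepted, its recurring pairs form an end component $E$, and the successors of each pair in $E$ occur with their correct limiting frequencies. The last property is the strong law of large numbers.

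Along a subsequence, the empirical frequencies of pairs converge to a distribution $\mu$ on $E$ with

$$\sum_{x,a}\mu(x,a)\rho(x,a)>v^*-\varepsilon,\qquad \sum_a\mu(y,a)=\sum_{x,a}\mu(x,a)P(y\mid x,a)\quad\text{for all }y.$$

The equality holds because arrivals at $y$ and departures from $y$ differ by at most one. Mix into $\mu$ a small amount of the stationary distribution of uniform play on $E$. This preserves both properties and makes $\mu$ positive on $E$. Playing $a$ at $x$ with probability proportional to $\mu(x,a)$ now defines an irreducible Markov chain $K$ on the pairs of $E$, with stationary distribution $\mu$.

Precede $K$ by a deterministic path that copies the fixed run until its first pair in $E$. The resulting labeled chain $K'$ satisfies $\mathcal L$ almost surely, because the same states of $\mathcal D$ recur as in the fixed run. By (EC), $K'\times\mathcal A$ has an end component with an accepting move. This component lies over $K$.

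Start in this component and choose automaton transitions uniformly within it. This gives a finite irreducible chain with an accepting move, so $H$ exists. Its first coordinate evolves as $K$, so its average reward exceeds $v^*-\varepsilon$. Since paths of $K'$ project to paths of $\mathcal M$, it defines the required strategy from a reachable state of $\mathcal M\times\mathcal A$.

*Infeasible case.* Now $v^*$ is the unconstrained optimum. Let $K$ be the chain of an optimal positional strategy of $\mathcal M$. We only need to keep the automaton from blocking.

Modify $K$ so that each step exits, with probability $1/2$, to a deterministic lasso spelling a word of $\mathcal L$. By absolute liveness, the modified chain satisfies $\mathcal L$ almost surely. As $\mathcal A$ is GFM, some strategy for choosing automaton transitions accepts almost surely. Every finite path of $K$ still has positive probability, so this strategy never blocks along $K$. Use it on $K$ to obtain $\tau$. ∎

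**Theorem 4.2 (Lexicographic $\varepsilon$-Optimality).** *For every $\varepsilon>0$ there is a $\beta^*>0$ with the following property. For each $\beta\in(0,\beta^*)$ there is a $c^*<0$ such that, whenever $c<c^*$, every optimal positional strategy of $\mathcal M\times\mathcal R_{\mathcal A\cdot\rho}$ induces a finite-memory strategy of $\mathcal M$ that maximizes the probability of $\mathcal L$ and has external average reward at least $v^*-\varepsilon$.*

*Proof.* Adding one constant to $\rho$ and $c$ preserves optimal strategies and only shifts the threshold for $c$. We may therefore assume that every move pays a positive amount. Take $\tau$ from Lemma 4.1 for $\varepsilon/2$, and play it from $b=0$, ignoring the bit. It never resets, so the optimal gain $g$ is positive for all $\beta$ and $c$.

Set $c^*=-\rho_{\max}np^{-n}$, where $n$ and $p$ now refer to this product and do not depend on $c$. Let $C$ be a BSCC of an optimal positional strategy. By Fact 2.1 and Lemma 3.3, $C$ has no reset.

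Write $e_C$ for the external average reward of $C$. Its average reward in the product is $g$, so $e_C\ge g$. If $C$ has no accepting move, the bit can rise but never fall. In that case $b=1$ throughout $C$, and $g=e_C+c_1$.

1. *Suppose $\mathcal L$ is feasible.* Under $\tau$, each step raises the bit with probability at most $\beta$, and the bit then stays up for at most $H$ steps in expectation. Hence
$$g\ge\max\{v^*-\varepsilon/2,\ \rho_{\min}\}-|c_1|\beta H.$$
Choose $\beta^*$ so that, for $\beta<\beta^*$, this exceeds both $v^*-\varepsilon$ and $\rho_{\max}+c_1$. Then $e_C\ge v^*-\varepsilon$, and $C$ has an accepting move. By (AL), $\mathcal L$ holds almost surely.

2. *Suppose $\mathcal L$ is infeasible.* Then $C$ has no accepting move, since otherwise reaching $C$ and staying there would satisfy $\mathcal L$ with positive probability, by (AL). The strategy $\tau$ gives $g\ge v^*-\varepsilon+c_1$ for every $\beta$. So $e_C=g-c_1\ge v^*-\varepsilon$.

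In both cases, the running external average converges almost surely to some $e_C\ge v^*-\varepsilon$. Bounded convergence gives the same bound in expectation. The induced strategy stores only $(q,b)$. ∎

**Decreasing Schedules.** Theorem 5.4 of Kazemi et al. (2026) asserts that these strategies become exactly optimal if $\beta$ is replaced at step $i$ by any sequence $\beta(i)\to0$. The sequence cannot be arbitrary.

**Example 4.3.** Take their two-state MDP, in which either state can be chosen as the next state. One state is labeled $a$. The self-loop at the other pays $1$, and all remaining transitions pay $0$. Use the one-state automaton for "infinitely often $a$", so that $v^*=1$.

For $\varepsilon<1$, a strategy from Theorem 4.2 must use the paying loop in each BSCC. It must do so with $b=0$, since looping with $b=1$ would form a nonaccepting BSCC. If $\sum_i\beta(i)<\infty$, then with positive probability the run reaches this loop and the bit never flips again. The specification then fails.

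**Theorem 4.4 (Lexicographic Optimality).** *Let $\beta(i)\in(0,1)$ decrease to $0$ with $\beta(i)=i^{-o(1)}$, for example $\beta(i)=1/\ln(i+3)$. Fix $\beta$ sufficiently small and then $c$ sufficiently negative. Every optimal positional strategy of $\mathcal M\times\mathcal R_{\mathcal A\cdot\rho}$, when run with flip probability $\beta(i)$ at step $i$, maximizes the probability of $\mathcal L$ and has external average reward $v^*$.*

*Proof.* The graph of a positional strategy does not depend on $\beta$, so only finitely many reset-free BSCCs $C$ occur. On each, the linear system

$$h_\beta+e_C(\beta)=\rho+P_\beta h_\beta\tag{4.1}$$

has a unique solution with $h_\beta$ zero at a chosen state. This solution is rational in $\beta$, so the bounded function $e_C$ has a limit $e_C(0+)$.

By finiteness, there is an $\varepsilon>0$ such that $e_C(0+)<v^*$ implies $e_C(\beta)<v^*-\varepsilon$ for all small $\beta$. Apply the proof of Theorem 4.2 with this $\varepsilon$. Every BSCC of our strategy is then reset-free, has $e_C(0+)\ge v^*$, and has an accepting move if $\mathcal L$ is feasible.

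Under the schedule, any given path of length at most $n$ starting at time $i$ has probability at least $i^{-o(1)}$. These bounds have a divergent sum over $i=n,2n,\dots$. By the conditional Borel–Cantelli lemma, the run almost surely enters some $C$ and visits all its states infinitely often. By (AL), the satisfaction probability is maximal.

Finally, each coordinate of $h_\beta$ is rational, hence monotone near $0$ and $O(\beta^{-m})$ for some $m$. Its size and total variation along $\beta(0),\dots,\beta(N)$ are therefore $O(\beta(N)^{-m})=o(N)$. Condition on the time and state of entry into $C$, take expectations in (4.1), and telescope. The expected reward up to time $N$ is $\sum_{i<N}e_C(\beta(i))+o(N)$, so its average tends to $e_C(0+)\ge v^*$. Bounded convergence removes the conditioning, and the definition of $v^*$ gives equality. ∎

## 5 Related Work

**Average-Reward RL for Formal Specifications.** The closest work is that of Kazemi et al. (2022, 2026), and we know of no proof of their main theorem other than their own. Le et al. (2024) translate all $\omega$-regular objectives into average rewards. Their machine records the transitions seen so far and generally produces multichain MDPs, so their result does not cover the reset construction.

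**Maximum Principles and Certificates.** Lemma 3.2 adapts the classical proof that harmonic functions on a finite irreducible chain are constant (Levin, Peres, and Wilmer 2009). Bounds on the gain from Bellman residuals go back at least to Odoni (1969). Inequality (3.1) is a drift condition of the kind used in supermartingale proofs of recurrence and $\omega$-regular properties (Chakarov, Voronin, and Sankaranarayanan 2016; Abate, Giacobbe, and Roy 2024). Abate et al. (2026) obtain such certificates from the discounted value functions of policies assumed to satisfy the specification. Here, satisfaction is deduced from the average-reward Bellman equation.

**Mean Payoff under Omega-Regular Constraints.** Chatterjee and Doyen (2011) combine almost-sure parity with mean payoff in known MDPs. Křetínský, Pérez, and Raskin (2018) study learning when the transition graph is known. Lemma 4.1 uses the standard method of state–action frequencies (Puterman 1994), with a perturbation to full support as in Brázdil et al. (2011).

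## 6 Conclusion

The correctness of the reset construction rests on the strict inequality (3.1). When the specification is feasible, the minimum principle makes the gain $g$ positive, so every strategy greedy for a table within $g/2$ of a Bellman solution satisfies this inequality. The maximum principle then forces recurring acceptance and excludes recurring resets. The lexicographic guarantee needs only one further ingredient, a benchmark strategy that ignores the added bit.
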